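# ON CHOOSING AMONG COUNTABLY MANY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1, X_2, \cdots$ be independent with common distribution $P$, an unknown member of a family $\mathcal P$, and let $\theta=\theta(P)$ be a parameter with values in a separable metric space $(\Theta,d)$. By an estimate we mean a sequence $T=(T_n)$ of statistics $T_n(X_1,\cdots,X_n)$ which grow at most polynomially in $n$. Its risk and its exponent at $P$ are

$$R_n(T)=E\,d(T_n,\theta)^2,\qquad \rho(T,P)=\liminf_{n\to\infty}\frac{-\log R_n(T)}{\log n}.$$

The example to keep in mind is the value $f(x)$ of a density, estimated by

$$f_n(x;t_n)=(t_n/n)\sum_{i=1}^n K(t_n(x-X_i)). \tag{1.1}$$

Woodroofe [20] proved that when $f$ has an exact but unknown order of smoothness $\alpha\le2$ at $x$, the data can choose $t_n$ so well that the risk is asymptotic to that of the asymptotically best non-random choice. This is a statement about each fixed $f$, and we ask how far such statements extend. Suppose that we are handed estimates $T^1,T^2,\cdots$ of an arbitrary parameter and are told nothing about them. Is there one estimate which does as well at each $P$ as the best of them?

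For integrated losses questions of this kind are answered by cross-validation and mixing ([19], [21]). For a parameter such as $f(x)$ those methods are not available, and the known results concern maximal risk. Adaptation to a nested family of models may cost a power of $\log n$ ([3], [13], [14]). For models which are not nested it may cost a power of $n$ ([5]). The general selection rules use structure in the candidates, such as ordered biases and variances ([14], [16]) or an auxiliary estimate for every pair ([9]). Brown, Low and Zhao [4] showed that statements at a fixed $P$ can differ greatly from those about maximal risk. We know of no theorem which says what can be achieved at a fixed $P$ with arbitrary candidates.

We will prove one. Its only assumption is that $\theta$ can be estimated at some known rate, however slow:

(A) *There are an estimate $T^0$ and constants $0<\varepsilon_n\to0$ such that $P[d(T^0_n,\theta)>\varepsilon_n]\to0$ for every $P\in\mathcal P$.*

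Let $\lambda_n$ increase to infinity as slowly as we please. We construct an estimate $\hat T$ for which, at every $P$,

$$\rho(\hat T,P)\ge\sup_j\rho(T^j,P). \tag{1.2}$$

Suppose further that the risk of some $T^j$ at $P$ is *regular*, that is, asymptotic to $n^{-\rho}L(\log n)$ with $\rho>0$ and $L$ regularly varying. Neither $j$, $\rho$ nor $L$ need be known, and nothing is assumed about the other candidates. Then

$$\limsup_{n\to\infty,\ n\notin\mathcal E}R_n(\hat T)/R_n(T^j)\le1, \tag{1.3}$$

where the set $\mathcal E$ of exceptional sample sizes depends on $P$ and satisfies

$$\sum_{n\in\mathcal E,\ n\le N}1/n=O(\lambda_N\log\log N). \tag{1.4}$$

The corresponding sum over all $n\le N$ is about $\log N$. At every sample size, exceptional or not,

$$R_n(\hat T)/R_n(T^j)=O((\lambda_n\log n)^{\rho}). \tag{1.5}$$

Apart from the factor $\lambda$, neither (1.4) nor (1.5) can be improved, even when the candidates are two estimates of the form (1.1).

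There are only countably many computer programs, so the list may contain every estimate that a program computes. Under (A), then, a single estimate has at every distribution as large an exponent as any computable estimate. It also matches, constant included and at nearly all sample sizes, each computable estimate whose risk is regular there. We do not assert that this single estimate is itself computable. The results are not uniform in $P$, and they cannot be; Theorem 6.2 gives a uniform version with a larger exceptional set.

Several ingredients are borrowed. The successive elimination of countably many refutable hypotheses appears in [6] and [8], and a deterministic selection problem of a similar kind is treated in [7]. The idea of a procedure which competes with all programs goes back to [15]. The comparison of confidence sets comes from [13] and [10], and the metric median from [18] and [12]. Woodroofe estimated an exponent from two pilot values of $t_n$, and extrapolation from smaller samples is used in [11] and [1]. The new step is to let every candidate come with a forecast of its own risk, and to have each forecast checked against the confidence sets of those which precede it. A false forecast is then either harmless or soon exposed.

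Section two contains definitions and three lemmas, and Section three describes the rule. We prove (1.2) in Section four and (1.3)–(1.5) in Section five. Section six treats continuous tuning constants and uniformity, and Section seven gives the lower bounds.

**2. Preliminaries.** Fix a point $o\in\Theta$. The growth condition on an estimate is that $d(T_n,o)\le(n+1)^D$ for some integer $D$ and all $n$; it is no restriction if $d$ is bounded. Since $d^{1/2}$ is again a metric, our results apply to mean error as well as to mean square error.

We will call a positive sequence $x_n$ *regular of index* $\sigma$ if $x_n\sim n^\sigma L(\log n)$, where $L$ is measurable and $L(zt)/L(t)\to z^\kappa$ as $t\to\infty$, for some real $\kappa$ and all $z>0$. An example is $cn^\sigma(\log n)^a(\log\log n)^b$. The convergence of $L(zt)/L(t)$ is locally uniform in $z$ ([2], Theorem 1.5.2), so that

$$x_m/x_n\sim(m/n)^\sigma\qquad\text{when}\quad\log m\sim\log n. \tag{2.1}$$

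If $\sigma=-\rho<0$, then Potter's bound ([2], Theorem 1.5.6) gives

$$x_{m'}\le2(m/m')^{\rho/2}x_m\qquad\text{for all large } m \text{ and all } m'\ge m. \tag{2.2}$$

LEMMA 2.1. *Let $0<\gamma<1$, and for $l=1,2,3$ put $\gamma_l=\gamma/l$ and $u_l(m)=\lceil m^{\gamma_l}\rceil$. There are constants $a_1,a_2,a_3$, depending only on $\gamma$, such that for every regular sequence*

$$\log x_m-\sum_l a_l\log x_{u_l(m)}\to0 .$$

PROOF. The points $(\gamma_l,\log\gamma_l)$ are not collinear, so we may solve $\sum a_l=1$, $\sum a_l\gamma_l=1$ and $\sum a_l\log\gamma_l=0$. It remains to observe that

$$\log x_{u_l(m)}=\sigma\gamma_l\log m+\log L(\log m)+\kappa\log\gamma_l+o(1).$$

Given $q$ points of $\Theta$, attach to each the least radius of a closed ball about it which contains more than $q/2$ of the points. The first point with the smallest radius will be called their *median*.

LEMMA 2.2. *Let $Z_1,\cdots,Z_q$ be independent copies of $Z$, where $P[d(Z,\theta)>b]\le1/3$. Then their median is within $3b$ of $\theta$ with probability at least $1-e^{-q/18}$.*

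PROOF. By Hoeffding's inequality, with at least this probability more than half of the points are within $b$ of $\theta$. Each of these has radius at most $2b$. The ball attached to the median therefore has radius at most $2b$, and it contains one of them.

Making $\lambda_n$ smaller only strengthens our upper bounds, so we may suppose that $\lambda_n\le\log n$. Put

$$\nu_n=\lfloor\lambda_n^{1/2}\rfloor,\quad k_n=\lfloor n/\nu_n\rfloor,\quad n'=n-k_n,\quad q_n=\lceil\nu_n\log n\rceil,\quad m_n=\lfloor k_n/q_n\rfloor .$$

Then $n'\sim n$, and for large $n$

$$k_n\ge n/\log n,\qquad n/m_n\le2\lambda_n\log n\le2\log^2n. \tag{2.3}$$

All our constructions are for large $n$; for the finitely many other $n$ the estimates are set equal to $o$. The first $k_n$ observations will be called the *pilot sample*.

For an estimate $T$ define the truncated risk

$$\Lambda(m,b)=E\min\{d(T_m,\theta),b\}^2 .$$

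For $m\le k_n$, compute $T_m$ from each of $\lfloor k_n/m\rfloor$ disjoint blocks of the pilot sample. For $z\in\Theta$, let $\hat\Lambda(m,b;z)$ be the average of $\min\{d(T_m,z),b\}^2$ over the blocks. Put $\eta_n(m)=\lfloor k_n/m\rfloor^{-1/2}\log n$.

LEMMA 2.3. *With probability at least $1-2n\exp(-2\log^2n)$,*

$$|\hat\Lambda(m,b;z)-\Lambda(m,b)|\le b^2\eta_n(m)+2b\,d(z,\theta) \tag{2.4}$$

*for all $m\le k_n$, $b>0$ and $z\in\Theta$.*

PROOF. Replacing $z$ by $\theta$ changes each term of the average by at most $2b\,d(z,\theta)$. Also, $\Lambda(m,b)$ is the integral of $P[d(T_m,\theta)^2>y]$ over $0<y<b^2$, and $\hat\Lambda(m,b;\theta)$ is the same integral for the empirical distribution of the blocks. By [17], the empirical distribution function of $k$ independent observations is uniformly within $k^{-1/2}\log n$ of the true one with probability at least $1-2\exp(-2\log^2n)$. Summing over $m$ completes the proof.

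**3. The rule.** By a *claim* we will mean an estimate $T$ together with a positive sequence $v(m)$, its *level*. The claim is *true* at $P$ if $R_m(T)\le v(m)$ for all $m$.

The level may depend on $P$, provided that it can be estimated accurately. Precisely, for each $n$ there must be positive functions $V(m)$ of the pilot sample such that

$$v(m)\le V(m)\le(1+n^{-1/6})v(m)\qquad\text{for all } m\le n \tag{3.1}$$

with probability at least $1-\exp(-\log^2n)$. This is required for all $P$ and all $n$ beyond a threshold which does not depend on $P$. If the level is a known sequence, we take $V=v$.

Assume (A), and let countably many claims $(T^i,v_i)$, $i\ge1$, be given. In working with claims we index the estimates by the claims, so the same estimate may occur many times. Choose non-decreasing integers $J_n\le\nu_n$, tending to infinity so slowly that $n$ exceeds the thresholds of the first $J_n$ claims. If there are only $J$ claims, let $J_n=J$ for large $n$.

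For $0\le i\le J_n$ let $z_i$ be the median of the values of $T^i_{m_n}$ on $q_n$ disjoint blocks of the pilot sample. *Ball $i$* is the closed ball with center $z_i$ and radius $r_i$, where

$$r_0=3\varepsilon_{m_n},\qquad r_i=6V_i(m_n)^{1/2},\quad i\ge1 .$$

We will say that ball $l$ *contradicts* claim $i$ if, for some $m\le k_n$ and $b>0$,

$$\hat\Lambda_i(m,b;z_l)>V_i(m)+b^2\eta_n(m)+2br_l .$$

The rule has three steps.

1. Accept the index $0$. For $i=1,\cdots,J_n$ in turn, accept $i$ if, for every previously accepted $l$, ball $l$ does not contradict claim $i$ and $d(z_i,z_l)\le r_i+r_l$.
2. Let $z$ and $r$ be the center and radius of the smallest accepted ball. Let $\hat\imath$ be the accepted index $i\ge1$ with the least $V_i(n')$. Ties go to the smaller index.
3. Compute $T^{\hat\imath}_{n'}$ from the $n'$ observations outside the pilot sample. Let $\tilde T_n=T^{\hat\imath}_{n'}$ if this is within $2r$ of $z$. Otherwise, or if only $0$ was accepted, let $\tilde T_n=z$.

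Finally, let $\hat T_n=\tilde T_n$ if $d(\tilde T_n,o)\le n$, and $\hat T_n=o$ if not.

Let $b_i$ be the least number for which $P[d(T^i_{m_n},\theta)>b_i]\le1/3$. Let $G_n$ be the event that (2.4) and (3.1) hold for $1\le i\le J_n$ and that $d(z_i,\theta)\le3b_i$ for $0\le i\le J_n$. This event depends only on the pilot sample. By Lemmas 2.2 and 2.3, $P(G_n^c)=O(n^{-M})$ for every $M$, uniformly in $P$. If $n\ge2d(o,\theta)$, the passage from $\tilde T_n$ to $\hat T_n$ cannot increase the error, and so

$$R_n(\hat T)\le E[d(\tilde T_n,\theta)^2;G_n]+4n^2P(G_n^c). \tag{3.2}$$

LEMMA 3.1. *The following hold on $G_n$, for indices not exceeding $J_n$.*

(a) *If claim $j$ is true, then ball $j$ contains $\theta$. If also every ball accepted before $j$ contains $\theta$, then $j$ is accepted.*

(b) *If ball $l$ contains $\theta$, then it contradicts any claim $i$ such that, for some $m\le k_n$ and $b>0$,*

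$$\Lambda_i(m,b)>V_i(m)+2b^2\eta_n(m)+4br_l .$$

(c) *If ball $l$ is accepted and contains $\theta$, then $d(\tilde T_n,\theta)\le5r_l$.*

PROOF. If claim $j$ is true, then $b_j\le2v_j(m_n)^{1/2}$ by Markov's inequality, so ball $j$ contains $\theta$. If ball $l$ also contains $\theta$, then $d(z_j,z_l)\le r_j+r_l$. Moreover $\Lambda_j(m,b)\le v_j(m)\le V_j(m)$, so by (2.4) ball $l$ does not contradict claim $j$. This proves (a).

Part (b) is immediate from (2.4). For (c), we have $r\le r_l$ and $d(z,z_l)\le r+r_l$. Hence $d(z,\theta)\le3r_l$, while $d(\tilde T_n,z)\le2r$.

**4. The optimal rate.** The reason for examining the claims in a fixed order is that any given claim has only finitely many predecessors.

THEOREM 4.1. *Assume* (A), *and let claim $j$ be true at $P$. Then for all large $n$, on $G_n$, ball $0$ contains $\theta$, every claim accepted before $j$ is true, and $j$ is accepted. Consequently, for every $M$,*

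$$R_n(\hat T)=O(v_j(m_n))+O(n^{-M}). \tag{4.1}$$

PROOF. By (A), $b_0\le\varepsilon_{m_n}$ for large $n$, so ball $0$ contains $\theta$ on $G_n$.

Let $i<j$ be a false claim. By monotone convergence there are fixed $m$ and $b$ with $\Lambda_i(m,b)>v_i(m)$. As $n\to\infty$ we have $\eta_n(m)\to0$, $r_0\to0$, and $V_i(m)\le(1+n^{-1/6})v_i(m)$ on $G_n$. By Lemma 3.1(b), ball $0$ contradicts claim $i$ for all large $n$.

There are finitely many such $i$. Thus for large $n$ the claims accepted before $j$ are true, and $j$ is accepted by Lemma 3.1(a). Now (4.1) follows from Lemma 3.1(c) and (3.2).

COROLLARY 4.1. *Assume* (A). *For any estimates $T^1,T^2,\cdots$ there is an estimate $\hat T$ which satisfies* (1.2) *at every $P\in\mathcal P$.*

PROOF. Pair each $T^j$ with each of the levels $Cm^{-\sigma}$, where $C$ is a positive integer and $\sigma$ a positive rational. If $\sigma<\rho(T^j,P)$, one of these claims is true at $P$, and (4.1) gives $\rho(\hat T,P)\ge\sigma$.

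Condition (A) is necessary whenever at each $P$ some candidate has a positive exponent, for then an estimate which satisfies (1.2) satisfies (A) with $\varepsilon_n=1/\log n$. Corollary 4.1 also reduces the question of which exponents are attainable at all fixed distributions to a question about maximal risk.

COROLLARY 4.2. *Assume* (A), *and let $\rho^*$ be any function from $\mathcal P$ to $[0,\infty]$. There is an estimate with exponent at least $\rho^*(P)$ at every $P$ if and only if, for each $\sigma>0$, the set $\{P:\rho^*(P)>\sigma\}$ is a countable union of sets on each of which some estimate has maximal risk $O(n^{-\sigma})$.*

PROOF. If $T$ is such an estimate, the sets $\{P:R_n(T)\le Cn^{-\sigma}\text{ for all }n\}$, $C=1,2,\cdots$, cover $\{\rho^*>\sigma\}$. Conversely, apply Corollary 4.1 to the estimates associated with all rational $\sigma$.

As an illustration we return to $f(x)$. The exponent of (1.1) with a fixed kernel and $t_n\to\infty$ is limited by the first power in the expansion of $f$ which the kernel does not annihilate. With a list of kernels of different shapes, only the remainder of the expansion matters.

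COROLLARY 4.3. *Let $\mathcal P$ consist of the bounded densities on $R^1$ for which, as $y\to0^+$,*

$$\tfrac12[f(x+y)+f(x-y)]=f(x)+\sum_{l=1}^pc_ly^{\alpha_l}+O(y^\beta) \tag{4.2}$$

*for some $p\ge0$, real $c_l$, and positive $\alpha_l$ and $\beta$. There is an estimate of $f(x)$ whose exponent at each such $f$ is at least $2\beta/(2\beta+1)$, for every $\beta$ for which* (4.2) *holds.*

PROOF. Condition (A) is satisfied by (1.1) with a uniform kernel, $t_n=n^{1/2}$ and $\varepsilon_n=1/\log n$. Let $s_1,\cdots,s_p,\xi,\gamma$ be positive rationals, and put $N=\lceil\xi\log n\rceil$, $t=n^\gamma$ and $A=\prod(1+1/s_l)$. Consider the function

$$\Phi(s)=\frac{A^N}{s+1}\prod_{l=1}^p\Big(\frac{s_l-s}{s+s_l+1}\Big)^N,$$

of the kind familiar from the theory of Müntz polynomials. By partial fractions, $\Phi(s)=\int_0^1\phi(y)y^s\,dy$, where $\phi$ is a real combination of $1$ and the functions $y^{s_l}\log^iy$. Put $\phi=0$ on $(1,\infty)$.

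We have $\Phi(0)=1$ and $|\Phi(\alpha_l)|\le A^N|\alpha_l-s_l|^N$. The product has modulus one on the line $\operatorname{Re}s=-\frac12$, so $\int\phi^2=A^{2N}$ by Plancherel's theorem. It follows from (4.2) that $(t/2n)\sum\phi(t|X_i-x|)$, truncated at $\pm n$, has risk

$$O\big(A^{2N}[\,t/n+t^{-2\beta}+\max_l|\alpha_l-s_l|^{2N}\,]\big).$$

Take $\gamma$ near $1/(2\beta+1)$, then $\xi$ small, and then the $s_l$ near the $\alpha_l$. The exponent comes arbitrarily close to $2\beta/(2\beta+1)$. These estimates form a countable list, and Corollary 4.1 applies.

For instance, the exponent is at least one at the cusp of $c\exp(-|y|^\alpha)$, whatever $\alpha>0$ may be.

**5. The optimal constant.** We now fix a claim $j$ which is true at $P$ and whose level $v=v_j$ is regular of index $-\rho<0$. Put $\ell(m)=(\log m)^{2\rho+1}$. We will say that claim $i$ *fails at* $m$ if

$$\Lambda_i(m,b)>v_i(m)+b^2/\ell(m)\qquad\text{for some}\quad b\ge v(m)^{1/2}/\ell(m). \tag{5.1}$$

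This is a non-random property, and a true claim never fails. The next two lemmas show that a claim which does not fail does no harm, and that one which fails is soon rejected.

LEMMA 5.1. *There is a sequence $\delta_n\to0$, depending on $P$ only through $v$, with the following property. Let $n$ exceed a threshold which depends on $P$ only through $v$, and let $j\le J_n$. On the part of $G_n$ where ball $0$ contains $\theta$ and no accepted claim fails at $m_n$ or at $n'$, the conditional expectation of $d(\tilde T_n,\theta)^2$ given the pilot sample is at most $(1+\delta_n)v(n)$.*

PROOF. Put $\mu=3v(m_n)^{1/2}/\ell(m_n)$ and $\Delta=31v(m_n)^{1/2}$. By (2.1) and (2.3), $v(m_n)=O(v(n)\log^{2\rho}n)$. Hence

$$\mu^2=o(v(n)),\qquad\Delta^2/\ell(n')=o(v(n)). \tag{5.2}$$

Let $i\ge1$ be accepted, and put $b=\max\{2v_i(m_n)^{1/2},\mu/3\}$. Since claim $i$ does not fail at $m_n$,

$$P[d(T^i_{m_n},\theta)>b]\le\Lambda_i(m_n,b)/b^2\le\tfrac14+1/\ell(m_n)\le\tfrac13 .$$

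Thus $b_i\le b$, and so $d(z_i,\theta)\le\max(r_i,\mu)$. The last inequality holds for $i=0$ by assumption.

If $r<\mu$, it follows that $d(\tilde T_n,\theta)\le2r+\mu\le3\mu$, and we are done by (5.2).

If $r\ge\mu$, every accepted ball contains $\theta$. By Lemma 3.1, $j$ is accepted and $d(\tilde T_n,\theta)\le5r_j\le\Delta$. Also $d(\tilde T_n,\theta)\le d(T^{\hat\imath}_{n'},\theta)$. Indeed, $z$ is substituted for $T^{\hat\imath}_{n'}$ only when the two are more than $2r$ apart, and then $d(T^{\hat\imath}_{n'},\theta)>r\ge d(z,\theta)$.

The index $\hat\imath$ is a function of the pilot sample, and each $T^i_{n'}$ is independent of that sample. The conditional expectation is therefore at most $\Lambda_{\hat\imath}(n',\Delta)$. Since claim $\hat\imath$ does not fail at $n'$,

$$\Lambda_{\hat\imath}(n',\Delta)\le v_{\hat\imath}(n')+\Delta^2/\ell(n').$$

Finally, $v_{\hat\imath}(n')\le V_{\hat\imath}(n')\le V_j(n')\le(1+n^{-1/6})v(n')$, and $v(n')\sim v(n)$. An appeal to (5.2) completes the proof.

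LEMMA 5.2. *Assume* (A). *There are a constant $C$ and a set $\mathcal E_j$ such that*

$$\limsup_{n\notin\mathcal E_j}R_n(\hat T)/v(n)\le1,$$

*and such that, for every $N$, the members of $\mathcal E_j$ up to $N$ are covered by at most $J_N$ intervals $[u,u\log^Cu]$ with $u\le N$.*

PROOF. Suppose that claim $i\le J_n$ fails at $m\le k_n$. In (5.1) we must have $v_i(m)<b^2$, so that $V_i(m)\le v_i(m)+n^{-1/6}b^2$ on $G_n$. By Lemma 3.1(b), a ball $l$ which contains $\theta$ contradicts claim $i$ on $G_n$ as soon as

$$n^{-1/6}+2\eta_n(m)+4r_l\,\ell(m)v(m)^{-1/2}\le1/\ell(m). \tag{5.3}$$

We apply this with $l=j$. Let $w=n/m\ge\log^Cm$, where $C>2$. For large $m$ we have

$$\log n=\log m+\log w\le2w^{1/C},\qquad\ell(m)\le w^{(2\rho+1)/C},$$

and in particular $m\le m_n\le k_n$ by (2.3). From (2.2) and (2.3),

$$n^{-1/6}\le w^{-1/6},\qquad\eta_n(m)=O(w^{-1/2}\log^2n),\qquad r_jv(m)^{-1/2}=O\big((w^{-1}\log^2n)^{\rho/4}\big).$$

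If $C$ is large enough, the left side of (5.3), multiplied by $\ell(m)$, is therefore bounded by a constant times a negative power of $w$. So there is an $m_0$ such that (5.3) holds with $l=j$ whenever $m\ge m_0$ and $n\ge m\log^Cm$.

For $i>j$, let $s_i$ be the least $m\ge m_0$ at which claim $i$ fails, if there is one. Let $\mathcal E_j$ be the set of $n$ such that $s_i\le n<s_i\log^Cs_i$ for some $i$ with $j<i\le J_n$. This set has the stated covering property.

Let $n$ be large and outside $\mathcal E_j$, and suppose that $G_n$ occurs. By Theorem 4.1, ball $0$ contains $\theta$, the index $j$ is accepted, and the claims accepted before it are true. If $j<i\le J_n$ and $s_i\le n$, then $n\ge s_i\log^Cs_i$, so ball $j$ contradicts claim $i$ and $i$ is rejected. Thus no accepted claim fails at any $m$ between $m_0$ and $n$. The result follows from Lemma 5.1 and (3.2).

It remains to supply claims whose levels follow the unknown risks. This cannot be done with known sequences, since $\rho$ and $L$ range over an uncountable set. We will extrapolate instead.

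LEMMA 5.3. *With any estimate $T$ one can associate countably many claims $(T,v)$ having the following property. If the risk of $T$ at $P$ is regular of negative index, then for each integer $h\ge1$ one of these claims is true at $P$ and has $v(m)\sim(1+1/h)R_m(T)$.*

PROOF. Let $D\ge1$ be any integer for which $d(T_m,o)\le(m+1)^D$ for all $m$, and put $\gamma=1/(100D)$. Define

$$Q(u)=E\,d(T_u,T'_{u^2})^2+u^{-D},$$

where $T'_{u^2}$ is $T_{u^2}$ computed from an independent sample. With the notation of Lemma 2.1, and for positive integers $h$ and $g$, put

$$v(m)=(1+1/h)\prod_{l=1}^3Q(u_l(m))^{a_l}+g\,I[m\le g]. \tag{5.4}$$

We first verify (3.1). If $n$ is large and $u\le\lceil n^\gamma\rceil$, the pilot sample contains at least $n^{9/10}$ disjoint blocks of size $u+u^2$. Estimate the expectation in $Q(u)$ by the average over these blocks. Each term is $O(u^{4D})$. By Hoeffding's inequality, the error is $O(u^{4D}n^{-2/5})$ for all these $u$, outside an event of probability at most $2n\exp(-2n^{1/10})$.

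Since $Q(u)\ge u^{-D}$ and $u^{5D}=O(n^{1/20})$, the relative error is $O(n^{-1/3})$, with a constant which does not depend on $P$. Substituting these estimates in (5.4) and multiplying by $1+n^{-1/4}$ gives statistics which satisfy (3.1).

Now let $R_m(T)$ be regular of index $-\rho<0$, and take $D>\rho$. Both $R_{u^2}(T)$ and $u^{-D}$ are $o(R_u(T))$, so $Q(u)\sim R_u(T)$ by Minkowski's inequality. By Lemma 2.1, the product in (5.4) is asymptotic to $R_m(T)$. The risks are bounded, so the claim is true if $g$ is large enough. The triples $(D,h,g)$ form a countable set.

We can now prove the main theorem.

THEOREM 5.1. *Assume* (A), *let $T^1,T^2,\cdots$ be any estimates, and let $\lambda_n$ be non-decreasing with $\lambda_n\to\infty$. There is an estimate $\hat T$ with the following properties at every $P\in\mathcal P$.*

(i) *The inequality* (1.2) *holds.*

(ii) *If the risk of $T^j$ at $P$ is regular of index $-\rho<0$, then* (1.5) *holds.*

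(iii) *There is a set $\mathcal E$, depending on $P$ and satisfying* (1.4), *such that* (1.3) *holds for every $j$ for which the risk of $T^j$ at $P$ is regular of negative index.*

PROOF. Apply the rule of Section three to the claims of Corollary 4.1 together with those which Lemma 5.3 associates with all the $T^j$. Then (i) holds as before, and (ii) follows from (4.1), (2.1) and (2.3).

For (iii), enumerate the claims which are true at $P$ and have regular levels of negative index. Let $\mathcal E^{(1)},\mathcal E^{(2)},\cdots$ be the sets which Lemma 5.2 gives for them. For $N\ge16$, the sum of $1/n$ over the members of $\mathcal E^{(s)}$ up to $N$ is at most $C_s\nu_N\log\log N$, with some constant $C_s$.

Choose $N_s$ increasing to infinity with $\nu_{N_s}\ge C_1+\cdots+C_s$, and let $\mathcal E$ be the union of the sets $\mathcal E^{(s)}\cap[N_s,\infty)$. The sum in (1.4) is then at most $\nu_N^2\log\log N\le\lambda_N\log\log N$.

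The set $\mathcal E$ contains all but finitely many members of each $\mathcal E^{(s)}$. By Lemmas 5.2 and 5.3, the left side of (1.3) is at most $1+1/h$ for every $h$.

**6. Tuning constants and uniformity.** The competitor in [20] is the best member of a continuous family. Such families can be brought within the scope of Theorem 5.1 when the optimum is well separated.

Let $T_n(\tau)$ be statistics indexed by $\tau\in A_n$, where $A_n$ is a Borel subset of the ball of radius $n$ about the origin in $R^p$. Suppose that they are jointly measurable and satisfy the growth condition uniformly in $\tau$. Write $R_n(\tau)$ for the risk. We will say that the family has a *regular optimum* at $P$ if there are numbers $R_n^*$ and points $\tau_n^*$ with the following four properties.

1. The sequence $R_n^*$ is regular of negative index, and the exponential of each coordinate of $\tau_n^*$ is regular.
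2. For large $n$, $A_n$ contains the unit ball about $\tau_n^*$.
3. $R_n(\tau_n)\sim R_n^*$ whenever $\tau_n-\tau_n^*\to0$.
4. For every $\delta>0$, $\ \liminf_n\,\inf\{R_n(\tau)/R_n^*:\tau\in A_n,\ |\tau-\tau_n^*|\ge\delta\}>1$.

Then $R_n^*\sim\inf_\tau R_n(\tau)$.

THEOREM 6.1. *Suppose that some estimate $T^0$ has a positive exponent at every $P\in\mathcal P$. There is a countable list of estimates which, for every $P$ at which the family has a regular optimum, contains one with risk asymptotic to $\inf_\tau R_n(\tau)$. If this list is included in Theorem* 5.1, *then at every such $P$ both* (1.3) *and* (1.5) *hold with $\inf_\tau R_n(\tau)$ in place of $R_n(T^j)$.*

PROOF. Let $D$ be any integer which serves in the growth conditions of $T^0$ and of the family, and put $\gamma=1/(100D^2)$. For $u=u_l(n)$, $l=1,2,3$, estimate

$$Q(u,\tau)=E\,d(T_u(\tau),T^0_{u^D})^2,$$

in which the two statistics are independent, by an average over blocks of the pilot sample. As in Lemma 5.3, the error is $O(n^{-1/3})$ for all $\tau$ in the finite grid $A_u\cap u^{-1}Z^p$, outside an event whose probability is $O(n^{-M})$ for every $M$.

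Let $\hat\tau_u$ minimize the average over the grid, with $\hat\tau_u=0$ if the grid is empty, and put $\hat\tau=\sum a_l\hat\tau_{u_l(n)}$. The estimate indexed by $D$ is $T_{n'}(\hat\tau)$, computed from the other $n'$ observations, or $o$ if $\hat\tau\notin A_{n'}$.

Fix $P$ with a regular optimum. If $D$ is large enough, both $R_{u^D}(T^0)$ and $n^{-1/3}$ are $o(R_u^*)$. Off the exceptional event, the square root of the average then differs from $R_u(\tau)^{1/2}$ by $o((R_u^*)^{1/2})$, uniformly on the grid. Properties 2 and 3 give $R_u(\hat\tau_u)\le(1+o(1))R_u^*$, and property 4 gives $\hat\tau_u-\tau_u^*\to0$, uniformly off that event.

By Lemma 2.1 and (2.1), $\hat\tau-\tau_{n'}^*\to0$ in the same sense. Conditioning on the pilot sample and using property 3, we find that the risk is asymptotic to $R_{n'}^*\sim R_n^*$. Since $T^0$ satisfies (A), Theorem 5.1 gives the last assertion.

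Under the hypotheses of Corollary 2.2 of [20], the risk of (1.1) is asymptotic to $at/n+bt^{-2\alpha}$ with $a,b>0$, uniformly for $\log n\le t\le n/\log n$. This is a regular optimum in $\tau=\log t$, for any order $\alpha$ up to that of the kernel. Woodroofe's conclusion has no exceptional set. Theorem 7.1 will show that one is unavoidable if the estimate must also compete at densities for which the optimum is not regular.

We turn to uniformity. Let $\mathcal P_1,\mathcal P_2,\cdots$ be arbitrary submodels, not necessarily nested or convex, and suppose that

$$\sup_{P\in\mathcal P_j}R_n(T^j)\le v_j(n)\qquad\text{for all } n, \tag{6.1}$$

where each $v_j$ is a known regular sequence of negative index. For example, $v_j$ may be asymptotic to the minimax risk of $\mathcal P_j$. Under (A), Lemma 5.2 shows that one estimate attains the bound $v_j$, constant included, at each fixed member of each $\mathcal P_j$ and at nearly all sample sizes. If longer exceptional intervals are allowed, the error term can be made uniform.

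THEOREM 6.2. *Suppose that* (6.1) *holds, that $d(\theta,o)$ is bounded on $\mathcal P$, and that $\sup_{\mathcal P}R_n(T^0)=O(n^{-a})$ for some $a>0$. There is an estimate $\hat T$, and for each $j$ there are constants $C$ and $n_0$ and a sequence $\delta_n\to0$, with the following property. For every $P\in\mathcal P_j$ and every $N$, the set of $n\in[n_0,N]$ at which*

$$R_n(\hat T)>(1+\delta_n)v_j(n)$$

*is covered by at most $\lambda_N$ intervals $[u,u^C]$. If there are only $J$ submodels, $J$ intervals suffice.*

PROOF. Apply the rule to the claims $(T^i,v_i)$ with $\varepsilon_n=n^{-a/4}$. Then ball $0$ contains $\theta$ on $G_n$ for all $n$ beyond a threshold which does not depend on $P$.

Fix $j$, and define failure by (5.1) with $v=v_j$. We have $r_0=O(n^{-a/5})$, and $\ell(m)^2v(m)^{-1/2}\le m^\rho$ for large $m$. Hence there are $C$ and $m_0$, not depending on $P$, such that $m\le k_n$ and (5.3) holds with $l=0$ whenever $m\ge m_0$ and $n\ge m^C$.

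Let $s_i$ be the least $m\ge m_0$ at which claim $i$ fails at $P$. Suppose that $n$ is large and lies in none of the intervals $[s_i,s_i^C]$, $i\le J_n$. On $G_n$, every claim $i\le J_n$ with $s_i\le n$ is then contradicted by ball $0$. Now apply Lemma 5.1 and (3.2), both of which are uniform over $\mathcal P_j$.

**7. The exceptional sample sizes.** In this section $\theta=f(0)$, $0<\alpha<1$ and $\rho=2\alpha/(2\alpha+1)$. Let $f$ and $g$ be densities, and put $\chi^2=\int(f-g)^2/g$. For any estimate $S$, the triangle and Schwarz inequalities give

$$R_n(S,f)^{1/2}\ge|f(0)-g(0)|-\exp(n\chi^2/2)\,R_n(S,g)^{1/2}. \tag{7.1}$$

This is a form of the inequality of Brown and Low [3]. Our first lower bound repeats their argument, and that of Lepski [13], at infinitely many scales within one density.

Let $\mathcal P$ consist of the bounded densities with $f(y)-f(0)=O(|y|^\alpha)$. Let $T^1$ and $T^2$ be the estimates (1.1) with the uniform kernel on $[-\frac12,\frac12]$ and with $t_n=n^{1/(2\alpha+1)}$ and $t_n=n^{1/3}$ respectively. Condition (A) holds with $T^0=T^1$.

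THEOREM 7.1. *Let $S$ be an estimate whose exponent is at least that of $T^2$ at every $f\in\mathcal P$, and let $\lambda_n\to\infty$. There are an $f\in\mathcal P$ with $R_n(T^1,f)\sim f(0)n^{-\rho}$ and integers $N_k\to\infty$ such that, for all large $k$,*

$$\frac{R_n(S,f)}{R_n(T^1,f)}\ge\frac1{\lambda_{N_k}}\Big(\frac{n\log N_k}{N_k}\Big)^\rho,\qquad\frac{N_k}{\log N_k}\le n\le N_k. \tag{7.2}$$

PROOF. Let $f_0$ be the uniform density on $[-\frac12,\frac12]$. Let $\psi$ equal $1$ for $|y|\le1$, $-1$ for $1<|y|\le2$, and $0$ elsewhere. Put $c=(\frac23-\rho)/2$. We will take

$$f_k(y)=f_{k-1}(y)+e_k\psi(y/h_k),\qquad f=\lim f_k,$$

where $e_k$ and $h_k$ are determined from $N_k$ by

$$e_k=4^{-k}h_k^\alpha,\qquad10N_ke_k^2h_k=c\log N_k .$$

Thus $e_k^2=c_k(\log N_k/N_k)^\rho$, where $c_k>0$ does not depend on $N_k$.

Suppose that $f_{k-1}$ has been defined. It is constant near $0$, so $T^2$ has exponent $\frac23$ there, and $S$ has exponent at least $\frac23$. Since $\frac23-c>\rho$, we can choose $N_k$ so large that

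$$N_k^{c}R_n(S,f_{k-1})\le e_k^2/4\qquad\text{for}\quad N_k/\log N_k\le n\le N_k .$$

We may also require that $c_k\lambda_{N_k}\ge8$ and that $h_k\le h_{k-1}/2$, where $h_0=\frac12$.

All the $f_k$ are at least $\frac12$ on $[-\frac12,\frac12]$. The terms $\psi(y/h_k)$ have integral zero and are orthogonal, so $f$ is a density and

$$\int(f-f_{k-1})^2/f_{k-1}\le8\sum_{l\ge k}e_l^2h_l\le10e_k^2h_k .$$

Also $f(0)-f_{k-1}(0)\ge e_k$. By (7.1), $R_n(S,f)\ge e_k^2/4$ for $N_k/\log N_k\le n\le N_k$.

On the other hand,

$$|f(y)-f(0)|\le2\sum_{k:\,h_k<|y|}4^{-k}h_k^\alpha=o(|y|^\alpha).$$

The bias of $T^1$ is therefore negligible, and $R_n(T^1,f)\sim f(0)n^{-\rho}$. Since $f(0)\le\frac43$, (7.2) follows.

Taking $n=N_k$ in (7.2) shows that the power of $\log n$ in (1.5) is exact. If $\lambda_n\le\log\log n$, the ratio in (7.2) tends to infinity throughout the intervals $[N_k(\log N_k)^{-1/2},N_k]$. The sum in (1.4) is then at least $(\frac12+o(1))\log\log N$ along $N=N_k$. Thus both bounds are best possible apart from the factor $\lambda$.

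The second lower bound is an example of the phenomenon studied in [5]. Consider the densities which are bounded by $2$ and satisfy $|f(y)-f(0)|\le|y|^\alpha$ for $|y|\le\frac14$. Let $\mathcal P_+$ consist of those which are constant on $[0,\frac14]$, and $\mathcal P_-$ of those which are constant on $[-\frac14,0]$. On each class, four times the proportion of observations in the corresponding interval has risk at most $4/n$. Theorems 5.1 and 6.2 both apply to the union.

THEOREM 7.2. *Let $\rho<\rho'<1$. There is a $c>0$ with the following property. For any estimate $S$ and all large $N$, there is an $f\in\mathcal P_+\cup\mathcal P_-$ such that $R_n(S,f)\ge cN^{-\rho}$ on a set of $n\in[N^{\rho'},N]$ whose reciprocals sum to at least $c\log N$.*

PROOF. Put $h=N^{-1/(2\alpha+1)}$. Let $f_\pm$ equal $1+h^\alpha$ on $[-\frac14,\mp h)$ and $1$ on $[\mp h,\frac14]$, and spread the remaining mass uniformly over $(\frac14,\frac34]$. Then $f_\pm\in\mathcal P_\pm$, the values at $0$ differ by $h^\alpha$, and $\chi^2=O(h^{2\alpha+1})=O(1/N)$.

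By (7.1), for each $n\le N$ the risk at one of the two densities is at least a constant times $h^{2\alpha}=N^{-\rho}$. One of them accounts for at least half of the sum of $1/n$ over $[N^{\rho'},N]$.

At these sample sizes the risk exceeds $4/n$ by a power of $n$. So (1.2) cannot hold uniformly in $P$, and the intervals $[u,u^C]$ of Theorem 6.2 cannot be replaced by the shorter intervals of Lemma 5.2.

**8. Concluding remark.** The rule is meant to show what is possible and is not offered for routine use. The sample size at which its asymptotic behavior sets in depends on $P$ and on the position of the best candidate in the list, and by Theorem 7.2 no bound on it can be uniform in $P$. If the list contains a constant estimate, then $\hat T$ is superefficient wherever that constant is correct, so the cautions of [4] apply to it.

The rule also involves arbitrary choices, namely the sequences $\lambda_n$ and $J_n$ and the order of the list. None of them affects the inequality (1.2) or the constant in (1.3). We have not determined whether regularity of the competing risk can be weakened in (1.3) to ordinary regular variation in $n$.
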